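# Repeated Overshoot of Catastrophic Forgetting in Linear Teacher-Student Learning: Sharp Worst-Case Counts for Gaussian and Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on a second task can lose a first task and then regain it without seeing its data again. This is called *overshoot*. We determine how often it can happen for a single-layer linear student trained by on-line stochastic gradient descent with noiseless labels. We count the peaks of depth at least $\delta$ in the normalized expected error on the first task. The learning rate is constant, at most a fraction $\rho<1$ of the standard fourth-moment stability limit, and at most half the inverse of the largest input variance. For Gaussian inputs, the largest possible count is asymptotic to $(2\pi\delta)^{-1}\ln(1/\delta)$ as $\delta\to0$, independently of $\rho$. For general inputs in dimension at most $\exp(\delta^{-\beta})$, it is larger by exactly the factor $1+\min\{\beta,1\}\rho/(1-\rho)$. Non-Gaussian inputs can therefore multiply the worst-case count by $1/(1-\rho)$, but only in very high dimension. The lower bounds come from explicit examples with identical teachers and no final forgetting.

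## 1. Introduction

A neural network that learns tasks one after another tends to lose the earlier ones, a failure known as catastrophic forgetting [1]. The loss is not always permanent. Old-task performance can collapse and then return under replay [2]. It can also return when a language model is trained on new data alone [3]. A theory of forgetting should therefore describe the whole error curve as well as its limit.

Asanuma et al. [4] solved for this curve in a linear teacher-student model. Each of their two tasks has isotropic Gaussian inputs on a coordinate subspace. They found that the old-task error can exceed its limit before settling, named this overshoot, and linked it to a large learning rate. They also suggested that non-Gaussian inputs might strengthen it. Their curve is a constant plus three exponentials, so it has at most one peak. The purpose of this study is to find how far overshoot can go when the input distributions are arbitrary.

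Several lines of work are related. Lee et al. [5] studied task similarity for two-layer students, and Evron et al. [6] bounded worst-case forgetting when each linear task is trained to convergence. Atanasov et al. [7] derived high-dimensional formulas for the error of stochastic gradient descent (SGD) under a change of input covariance. These works do not bound the number of recoveries during one task. The closest result we know is that of Gupta et al. [8]. For quadratic losses in dimension $N$ with condition number $\kappa$, they showed that the worst-case length of a gradient descent path has order $\min\{\sqrt N,\sqrt{\ln\kappa}\}$. This bounds the total recovery without gradient noise, but it gives no count that is independent of $N$ and $\kappa$.

We find the worst-case count with its sharp constant, including the effect of gradient noise. Under the stability assumption of Section 2.2, and in dimension $N\le\exp(\delta^{-\beta})$, the largest number of overshoots of depth $\delta$ in the expected error is

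$$
(1+o(1))\left(1+\min\{\beta,1\}\frac{\rho}{1-\rho}\right)\frac{\ln(1/\delta)}{2\pi\delta}.
$$

For Gaussian inputs the term containing $\rho$ is absent in every dimension. That term comes from a cascade, in which the noise produced while fast directions are learned starts a new series of overshoots in slower directions.

We use three existing ideas. The second-moment analysis of SGD is standard [9, 10]. Widely separated eigenvalues also appear in the examples of Ref. [8]. The logarithmic norm of triangular truncation, and its computation through circulant matrices, are classical [11, 12]. Every estimate that we need is proved below.

## 2. Model

### 2.1 Teacher-student framework

Task $v\in\{1,2\}$ has a teacher $B_v\in\mathbb R^N$ and centered inputs with covariance $\Sigma_v$. The label of an input $x$ is $B_v^Tx$. The student weight $J_0$ has learned task 1 exactly, so $\Sigma_1(J_0-B_1)=0$. It then learns task 2 by

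$$
J_{m+1}=J_m+\gamma\,xx^T(B_2-J_m),
$$

with a fresh task 2 input $x$ at each step. In the notation of Ref. [4], $\gamma=\eta/N$. The generalization error of task 1, averaged over the training inputs, is

$$
\epsilon_{g1}(m)=\tfrac12\,\mathbb E\,(J_m-B_1)^T\Sigma_1(J_m-B_1).
$$

Write $H=\Sigma_2$, and let $\Delta$ be the projection of $B_2-J_0$ onto the range of $H$. This is the total displacement needed to learn task 2. Assuming $\Delta\ne0$ and $\Sigma_1\neq0$, we normalize the error as

$$
F(m)=\frac{\epsilon_{g1}(m)}{\frac12\|\Sigma_1\|\,|\Delta|^2}.
$$

The denominator is the largest task 1 error at distance $|\Delta|$ from $J_0$.

All updates lie in the range of $H$. We restrict to that range and rescale, so that $H\succ0$ and $|\Delta|=1$. Let $A$ be the compression of $\Sigma_1/\|\Sigma_1\|$ to this range. Then $0\preceq A\preceq I$.

### 2.2 Input distribution and learning rate

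For $0<\rho<1$, we call the model *$\rho$-stable* if

$$
\mathbb E\big[|x|^2xx^T\big]\preceq\frac{2\rho}{\gamma}H,\qquad \gamma\|H\|\le\frac12. \tag{1}
$$

We write $\nu=\rho/(1-\rho)$ throughout.

For inputs of unit norm, SGD converges in mean square exactly when $\gamma<2$, and one can take $\rho=\gamma/2$. For Gaussian inputs one can take $\rho=\gamma(\operatorname{tr}H+2\|H\|)/2$. In the model of Ref. [4], this tends to $\eta r\sigma_2^2/2$ as $N\to\infty$, and the second condition in (1) becomes automatic. Thus (1) covers the whole convergent range of that model.

### 2.3 Overshoot

An *overshoot of depth $\delta$* is a triple of times $m^-<m<m^+$ with

$$
F(m)\ge\max\{F(m^-),F(m^+)\}+\delta .
$$

Let $K(\delta)$ be the largest number of such triples whose intervals $[m^-,m^+]$ have disjoint interiors.

For a function $f$ of discrete or continuous time, define the recovery over $k$ intervals by

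$$
D_k(f)=\sup_{s_1\le t_1\le\dots\le s_k\le t_k}\ \sum_{j=1}^k\big(f(s_j)-f(t_j)\big),\qquad D_\infty(f)=\sup_kD_k(f).
$$

The functional $D_k$ is subadditive, vanishes on nondecreasing functions, and is at most the total variation. If $K(\delta)\ge k$, then $k\delta\le D_k(F)$.

## 3. Theory

We first separate the dynamics into relaxation and noise and derive upper bounds. We then construct the examples. Coordinates refer to an eigenbasis of $H$, with eigenvalues $\lambda_i$. We set $G=I-\gamma H$ and

$$
\Lambda(k)=\frac{\ln k}{2\pi}+2 .
$$

### 3.1 Dynamics of task 2 learning

The vector $e_m=\Delta-(J_m-J_0)$ satisfies $e_{m+1}=(I-\gamma xx^T)e_m$. Its second moment $C_m=\mathbb E\,e_me_m^T$ therefore obeys $C_{m+1}=\mathcal S(C_m)$, where

$$
\mathcal S(C)=GCG+\mathcal N(C),\qquad \mathcal N(C)=\gamma^2\,\mathbb E\big[(xx^T-H)C(xx^T-H)\big].
$$

Both maps preserve positive semidefiniteness. Let $Z_s=\mathcal N(C_s)$ be the noise injected at step $s$. Then

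$$
F(m)=\Delta^TA\Delta-2\Delta^TAG^m\Delta+\operatorname{tr}(AC_m), \tag{2}
$$

$$
C_m=G^m\Delta\Delta^TG^m+\sum_{s<m}G^{m-s-1}Z_sG^{m-s-1}. \tag{3}
$$

The middle term of (2) has total variation at most $2\sum_i|(A\Delta)_i\Delta_i|\le2$.

**Lemma 1.** *In a $\rho$-stable model, every $C\succeq0$ satisfies $\operatorname{tr}\mathcal S(C)\le\operatorname{tr}C$, $\mathcal S^s(C)\to0$, and*

$$
\sum_{s\ge0}\operatorname{tr}\mathcal N(\mathcal S^sC)\le\sum_{s\ge0}\gamma^2\,\mathbb E\big[|x|^2x^T\mathcal S^s(C)x\big]\le\nu\operatorname{tr}C .
$$

*Proof.* Put $u=\gamma^2\mathbb E[|x|^2x^TCx]$. Since $\mathcal N(C)=\gamma^2(\mathbb E[(x^TCx)xx^T]-HCH)$, we have $\operatorname{tr}\mathcal N(C)\le u$. By (1), $u\le2\rho\gamma\operatorname{tr}(HC)$. Hence

$$
\operatorname{tr}C-\operatorname{tr}\mathcal S(C)=2\gamma\operatorname{tr}(HC)-u\ge2(1-\rho)\gamma\operatorname{tr}(HC)\ge u/\nu .
$$

Sum this along the sequence $\mathcal S^sC$. Convergence to zero follows from $H\succ0$. ∎

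### 3.2 Relaxation without noise

**Lemma 2.** *Let $y$ be a unit vector, and let $f_i(t)\in[0,1]$ be nonincreasing functions. Put $y(t)=(f_i(t)y_i)_i$ and $g(t)=y(t)^TAy(t)$. Then $D_k(g)\le\Lambda(k)$.*

*Proof.* Take independent uniform variables $\xi_i\in(0,1)$, and set $z_i(t)=y_i\mathbf 1[\xi_i<f_i(t)]$. Then

$$
\mathbb E\,z(t)^TAz(t)=g(t)+\sum_iA_{ii}y_i^2f_i(t)(1-f_i(t)).
$$

Each function $f_i(1-f_i)$ rises by at most $1/4$ in total. It is therefore enough to prove the bound $\Lambda(k)-1/4$ for each realization of $z^TAz$.

Fix the $k$ intervals. Define $p_j=z(s_j)-z(t_j)$. Define $o_j=z(t_j)-z(s_{j+1})$ for $j<k$, and $o_k=z(t_k)$. These $2k$ vectors have disjoint supports. Their sums $p=\sum p_j$ and $o=\sum o_j$ satisfy $|p|^2+|o|^2\le1$. Expanding the quadratic forms and using $p_j^To_i=0$ gives

$$
\sum_j\big(z(s_j)^TAz(s_j)-z(t_j)^TAz(t_j)\big)=p^TAp+\sum_{i\ge j}p_j^T(2A-I)o_i. \tag{4}
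$$

For integers $|l|<k$, Fourier inversion modulo $2k$ gives

$$
\mathbf 1[l\ge0]=\sum_{r=0}^{2k-1}c_re^{\mathrm i\pi rl/k},\qquad c_r=\frac1{2k}\sum_{l=0}^{k-1}e^{-\mathrm i\pi rl/k}.
$$

Here $c_0=1/2$, the other even coefficients vanish, and $|c_r|=(2k)^{-1}\csc(\pi r/2k)$ for odd $r$. The first and last odd coefficients have modulus at most $1/2$. For $k\ge2$, convexity of $\csc$ bounds the sum of the remaining moduli by

$$
\frac1{2\pi}\int_{\pi/k}^{\pi-\pi/k}\csc\phi\,d\phi=\frac1\pi\ln\cot\frac\pi{2k}\le\frac{\ln k}\pi .
$$

Thus $\sum|c_r|\le3/2+\pi^{-1}\ln k$ for every $k\ge1$.

Insert this expansion with $l=i-j$ in the last sum of (4). The sum becomes

$$
\sum_rc_r\Big(\sum_je^{-\mathrm i\pi rj/k}p_j\Big)^T(2A-I)\Big(\sum_ie^{\mathrm i\pi ri/k}o_i\Big).
$$

The two vectors have norms $|p|$ and $|o|$, and $\|2A-I\|\le1$. Since $|p||o|\le1/2$, the right side of (4) is at most $1+3/4+(2\pi)^{-1}\ln k$. ∎

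If only a limited range of eigenvalues is involved, the number of intervals can be replaced by a function of that range. For $\kappa\ge2$, let

$$
\chi(\kappa)=\lceil\ln2\kappa\rceil\cdot\big\lceil\log_2\lceil\ln2\kappa\rceil\big\rceil .
$$

**Lemma 3.** *Suppose $\gamma\|H\|\le1/2$. Let the unit vector $y$ be supported on eigenvalues of $H$ whose ratios are at most $\kappa$. Then $g(m)=y^TG^mAG^my$ satisfies $D_\infty(g)\le\Lambda(\chi(\kappa))+7$.*

*Proof.* Extend $g$ to real times by $G^t=e^{t\ln G}$. The rates $\mu_i=-\ln(1-\gamma\lambda_i)$ on the support of $y$ lie in an interval $[\mu_-,\mu_+]$ with $\mu_+/\mu_-\le2\kappa$. We have $|g'(t)|\le2\max_i\mu_ie^{-\mu_it}$. Hence the variation of $g$ is at most $2$ on $[0,1/\mu_+]$ and at most $2/e$ on $[1/\mu_-,\infty)$.

In the variable $u=\ln t$, cover the remaining range by $n=\lceil\ln2\kappa\rceil$ consecutive unit intervals. The function $g(e^u)$ is analytic and bounded by $1$ in the strip $|\operatorname{Im}u|<\pi/2$. Its Taylor coefficients at any real point are therefore at most $1$ in modulus.

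On each unit interval, take the Taylor polynomial of degree $j=\lceil\log_2n\rceil$ about the midpoint. The remainder has variation at most $\sum_{i>j}2\cdot2^{-i}\le2/n$. The $n$ polynomials have at most $nj=\chi(\kappa)$ intervals of decrease in all.

Replace $g$ by the polynomials, at a cost of $2$. On their intervals of decrease, replace the polynomials by $g$ again, at a further cost of $2$. Lemma 2 then bounds the recovery on the middle range by $\Lambda(\chi(\kappa))+4$. Adding the two outer ranges proves the claim. ∎

### 3.3 Upper bounds with noise

**Proposition 4.** *Consider a $\rho$-stable model of dimension at most $N$, where $N\ge2$.*

*(a) For any input distribution,*

$$
D_k(F)\le\Lambda(k)+\nu\,\Lambda\big(\min\{k,\chi(N^8)\}\big)+12\nu+2 .
$$

*(b) If the task 2 inputs are Gaussian, then $D_k(F)\le\Lambda(k)+\nu+2$.*

*(c) If $\Sigma_1$ and $\Sigma_2$ commute, then $D_\infty(F)\le\nu$.*

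*Proof of (a).* For $Z\succeq0$, consider the sequence

$$
\varphi_{s,Z}(m)=\mathbf 1[m>s]\operatorname{tr}\big(AG^{m-s-1}ZG^{m-s-1}\big).
$$

Its initial upward jump contributes no recovery. Decomposing $Z$ into rank-one terms and using Lemma 2 gives $D_k(\varphi_{s,Z})\le\Lambda(k)\operatorname{tr}Z$. By (2), (3) and Lemma 1,

$$
D_k(F)\le2+\Lambda(k)+D_k\Big(\sum_s\varphi_{s,Z_s}\Big)\le2+(1+\nu)\Lambda(k).
$$

It remains to show that the noise sum also has recovery at most $\nu(\Lambda(\chi(N^8))+12)$.

Call coordinate $i$ *slow* at step $s$ if $(s+1)\gamma\lambda_i<N^{-4}$, *fast* if $(s+1)\gamma\lambda_i>N^4$, and *active* otherwise. Let $Q_s$ project onto the active coordinates. By Lemmas 1 and 3, the matrices $Q_sZ_sQ_s$ together contribute at most $\nu(\Lambda(\chi(N^8))+7)$. We show that all the other entries contribute total variation at most $5\nu$.

We first need regularity in time. The map $\mathcal S$ is self-adjoint on symmetric matrices with the Frobenius inner product, and

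$$
\operatorname{tr}\big(X\mathcal S(X)\big)=\sum_{i,j}(1-\gamma\lambda_i-\gamma\lambda_j)X_{ij}^2+\gamma^2\,\mathbb E(x^TXx)^2\ge0 .
$$

By Lemma 1, its eigenvalues lie in $[0,1)$. Write $\Delta\Delta^T=\sum_\alpha X_\alpha$ as a sum of at most $N^2$ orthogonal eigenvectors of $\mathcal S$, with eigenvalues $\sigma_\alpha$. Their trace norms satisfy

$$
\sum_\alpha\|X_\alpha\|_1\le\sqrt N\sum_\alpha\|X_\alpha\|_F\le N^{3/2}.
$$

Applying Lemma 1 to the positive and negative parts of $X_\alpha$ gives $\|\mathcal N(X_\alpha)\|_1\le\nu(1-\sigma_\alpha)\|X_\alpha\|_1$. Now $Z_s=\sum_\alpha\sigma_\alpha^s\mathcal N(X_\alpha)$, and $(1-\sigma)\sigma^{s}\le1/(s+1)$. Hence, for any $s_0\ge0$, the total variation in $s$ satisfies

$$
\operatorname{TV}\big((Z_s)_{ij}\mathbf 1[s\ge s_0]\big)\le\frac{2\nu N^{3/2}}{s_0+1}. \tag{5}
$$

Fix an entry with $\lambda_i\ge\lambda_j$. It lies outside the active block exactly when $i$ is fast or $j$ is slow. Its contribution to the noise sum is $A_{ij}$ times its convolution with the kernel

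$$
\tau\mapsto\mathbf 1[\tau\ge1]\big((1-\gamma\lambda_i)(1-\gamma\lambda_j)\big)^{\tau-1}.
$$

This kernel has sum at most $1/(\gamma\lambda_i)$ and total variation at most $2$. Also $|A_{ij}|\le1$.

Let $s_0$ be the first step at which $i$ is fast. By (5), the steps $s\ge s_0$ contribute variation at most

$$
\frac{2\nu N^{3/2}}{\gamma\lambda_i(s_0+1)}\le2\nu N^{-2}.
$$

At the remaining inactive steps, $j$ is slow. There are fewer than $N^{-4}/(\gamma\lambda_j)$ such steps. Since $\operatorname{tr}C_s\le1$, assumption (1) gives

$$
(Z_s)_{jj}\le\gamma^2\,\mathbb E[|x|^2x_j^2]\le2\rho\gamma\lambda_j .
$$

We also have $|(Z_s)_{ij}|^2\le(Z_s)_{ii}(Z_s)_{jj}$ and $\sum_s(Z_s)_{ii}\le\nu$. By Cauchy–Schwarz, these steps contribute variation at most $2\sqrt{2\rho\nu}\,N^{-2}\le3\nu N^{-2}$. Summing over at most $N^2$ entries gives $5\nu$.

*Proof of (b).* The Gaussian fourth-moment identity gives

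$$
\mathcal S(C)=\Phi(C)+\gamma^2\operatorname{tr}(HC)H,\qquad \Phi(C)=\tfrac12C+\tfrac12(I-2\gamma H)C(I-2\gamma H).
$$

Therefore

$$
C_m=\Phi^m(\Delta\Delta^T)+\sum_{s<m}\gamma^2\operatorname{tr}(HC_s)\,\Phi^{m-s-1}(H).
$$

The first term equals $\mathbb E\,y(m)y(m)^T$, where $y(m)=(I-2\gamma H)^{\xi_1+\dots+\xi_m}\Delta$ and the $\xi_i$ are independent fair bits. Since $2\gamma\|H\|\le1$, Lemma 2 applies to each realization. This term contributes at most $\Lambda(k)$.

The matrices $\Phi^\tau(H)$ are diagonal, with nonnegative entries that do not increase in $\tau$. The sum therefore contributes at most $\sum_s\gamma^2\operatorname{tr}(HC_s)\operatorname{tr}H$. This is at most $\nu$ by Lemma 1, because $\operatorname{tr}(HC_s)\operatorname{tr}H\le\mathbb E[|x|^2x^TC_sx]$ for Gaussian $x$. The middle term of (2) adds at most $2$.

*Proof of (c).* Choose the basis so that $A$ is also diagonal. The noiseless part of $F$ is $\sum_iA_{ii}\Delta_i^2(1-(1-\gamma\lambda_i)^m)^2$, which is nondecreasing. Each $\varphi_{s,Z_s}$ jumps by at most $\operatorname{tr}Z_s$ and is nonincreasing afterward. Lemma 1 completes the proof. ∎

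### 3.4 An old task with many peaks

For even $n$, let $v=n^{-1/2}(1,\dots,1)^T$. Let $v_j$ be $v$ with its first $j$ coordinates set to zero.

**Lemma 5.** *There is an orthogonal projection $\Pi_n$ with $\Pi_nv=0$ such that the numbers $a^n_j=|\Pi_nv_j|^2$ satisfy*

$$
a^n_{j-1}-\max\{a^n_{j-2},a^n_j\}\ge\frac{\ln\big(n\sin(\pi j/n)\big)-3}{\pi n}\qquad(j\text{ odd},\ 3\le j<n).
$$

*Proof.* Let $Y$ be the periodic discrete Hilbert transform,

$$
Y_{ij}=\frac2n\sum_{r=1}^{n/2-1}\sin\frac{2\pi r(i-j)}n=\begin{cases}\frac2n\cot\frac{\pi(i-j)}n,&i-j\text{ odd},\\[2pt]0,&i-j\text{ even}.\end{cases}
$$

It annihilates $v$ and the alternating vector $w_i=(-1)^i/\sqrt n$. On the other Fourier modes its eigenvalues are $\pm\mathrm i$. The matrix $W_{ij}=(-1)^iY_{ij}$ is symmetric, and $W^2=Y^TY=I-vv^T-ww^T$. Hence $\Pi_n=(W+W^2)/2$ is an orthogonal projection that annihilates $v$.

Using $a_j^n=|\Pi_n(v-v_j)|^2$, we obtain

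$$
n(a^n_j-a^n_{j-1})=(-1)^j\zeta_j+\Big(\frac12-\frac1n-\frac2n\Big\lfloor\frac{j-1}2\Big\rfloor\Big),\qquad \zeta_j=\frac2n\sum_{l<j,\ l\text{ odd}}\cot\frac{\pi l}n .
$$

The term in parentheses lies in $[-1/2,1/2]$. For odd $j\geq3$ we have $\zeta_{j-1}=\zeta_j$. Since $\cot$ decreases on $(0,\pi)$,

$$
\zeta_j\ge\frac1\pi\int_{\pi/n}^{\pi j/n}\cot\phi\,d\phi\ge\frac1\pi\ln\frac{n\sin(\pi j/n)}{\pi}.
$$

The claim follows from $\ln\pi+\pi/2<3$. ∎

Separated eigenvalues make the student pass close to each $v_j$ in turn. Let $b\ge2$ and $c>0$, and set

$$
\lambda_p=cb^{-2p},\qquad m_p=\lceil b/(\gamma\lambda_p)\rceil\qquad(p\ge1), \tag{6}
$$

with $\gamma\lambda_1\le1/2$. If $p'>p$ and $\tau\le m_p$, then $1-(1-\gamma\lambda_{p'})^\tau\le2/b$. If $p'\le p$ and $\tau\ge m_p/2$, then $(1-\gamma\lambda_{p'})^\tau\le e^{-b/2}\le2/b$.

Let $U$ be a set of $n$ indices in increasing order, of which $j$ are at most $p$. Put $G_U=\operatorname{diag}(1-\gamma\lambda_{p'})_{p'\in U}$. The two estimates give

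$$
\Big|\,|\Pi_nG_U^\tau v|^2-a^n_j\Big|\le\frac4b\qquad(m_p/2\le\tau\le m_p). \tag{7}
$$

If $j=0$, this holds for all $0\le\tau\le m_p$.

### 3.5 A cascade of noise

We now construct inputs that direct almost all the noise permitted by Lemma 1 into further copies of the vector $v$.

Fix $\rho\in(0,1)$, $b\ge2$, $0<\theta\le1/8$, positive integers $T$ and $L$, and positive even integers $n_0,\dots,n_L$. Put $M=\sum_ln_l$. Divide the indices $p=1,\dots,TM$, which we call *modes*, into $T$ consecutive *rounds* of $M$ modes each.

In round $t$, the first $n_0$ modes belong to a common root block $U_0$. The next $n_1$ modes form a block $U_{t,1}$, the next $n_2$ form $U_{t,2}$, and so on. The root modes of round $t$ *feed* $U_{t,1}$. For $l<L$, the modes of $U_{t,l}$ feed $U_{t,l+1}$. We write $p\to U$ when $p$ feeds $U$.

Block $U$ occupies the space $\mathbb R^{|U|}\otimes\mathbb R^{d_U}$, and the input space is the direct sum of these spaces. If $p$ is the $j$-th mode of $U$, let $P_p$ project onto $\hat e_j\otimes\mathbb R^{d_U}$, where $\hat e_j$ is a coordinate vector, and put $d(p)=d_U$. With $\lambda_p$ as in (6), the multiplicities are defined recursively by

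$$
d_{U_0}=1,\qquad d_U=\Big\lceil\theta^{-2}\sum_{p\to U}\frac{d(p)\lambda_p}{\min_{p'\in U}\lambda_{p'}}\Big\rceil . \tag{8}
$$

They do not depend on $c$. Set

$$
H=\sum_p\lambda_pP_p,\qquad A=\bigoplus_U\Pi_{|U|}\otimes I,\qquad \Delta=v\ \text{in the root block},
$$

and choose $c$ so that $\operatorname{tr}H=1$.

Finally, let $\rho'=\rho(1-\theta)^2$. Give the blocks the weights $w_{U_0}=1$ and $w_{U_{t,l}}=(\rho')^l/T$. Let $j_U(p)$ be the number of modes of $U$ that are at most $p$.

**Proposition 6.** *There is a centered distribution on the unit sphere with covariance $H$ such that $\|H\|\le2\theta$, the model with $\gamma=2\rho$ is $\rho$-stable, and*

$$
\Big|F(m_p)-\sum_Uw_U\,a^{|U|}_{j_U(p)}\Big|\le\frac{2\theta+\rho^{L+1}+6/b}{(1-\rho)^2}\qquad(1\le p\le TM).
$$

*Proof.* **Inputs.** Let $\Omega_U=vv^T\otimes I/d_U$, supported on block $U$. It has trace one. Consider each pair $p\to U$, each coordinate vector $y$ in the range of $P_p$, and each vector $z=v\otimes\hat e_a$ in block $U$ with $1\le a\le d_U$. Include the four inputs

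$$
x=\pm\sqrt\theta\,y\pm\sqrt{1-\theta}\,z, \tag{9}
$$

with equal probabilities whose sum is $(1-\theta)\lambda_p/(\theta d_U)$. These inputs contribute the second moment

$$
\sum_{U\ne U_0}\sum_{p\to U}\Big((1-\theta)\lambda_pP_p+\frac{(1-\theta)^2}\theta\,d(p)\lambda_p\,\Omega_U\Big).
$$

The first terms sum to at most $(1-\theta)H$. By (8), the second terms sum to at most $\theta H$. The difference between $H$ and this second moment is therefore positive semidefinite and block diagonal.

Diagonalize the difference within each block. Include each unit eigenvector with a uniform sign, with probability equal to its eigenvalue. The second moment is now $H$. All inputs have unit norm, so the probabilities sum to $\operatorname{tr}H=1$.

The inputs (9) with $p=1$ have total probability $(1-\theta)\lambda_1/\theta\le1$. Thus $\|H\|\le2\theta$, and (1) holds with $\gamma=2\rho$.

**A lower bound on the noise.** The distribution is invariant under changing the sign of any one block. Hence every $C_m$ is block diagonal. Let $C\succeq0$ be block diagonal. For an input (9),

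$$
xx^T-H=\big(\theta yy^T+(1-\theta)zz^T-H\big)\pm\sqrt{\theta(1-\theta)}\,(yz^T+zy^T).
$$

Averaging over the sign removes the cross terms in $(xx^T-H)C(xx^T-H)$. Since $y^TCz=0$, the average is at least $\theta(1-\theta)(y^TCy)zz^T$. Put $h_p=1-(1-\gamma\lambda_p)^2$. Summing over the inputs (9) and using $\gamma^2\lambda_p\ge\rho h_p$, we obtain

$$
\mathcal N(C)\succeq\widehat{\mathcal N}(C):=\rho'\sum_{U\ne U_0}\sum_{p\to U}h_p\operatorname{tr}(P_pC)\,\Omega_U .
$$

Define $\widehat C_0=C_0$ and $\widehat C_{m+1}=G\widehat C_mG+\widehat{\mathcal N}(\widehat C_m)$. The map $\widehat{\mathcal N}$ preserves order. By induction, $C_m\succeq\widehat C_m$ and $Z_m\succeq\widehat{\mathcal N}(\widehat C_m)$.

**Solving the comparison recursion.** Let a particle enter $U_0$ at time zero. On entering a block, it chooses one of the block's modes uniformly. It leaves mode $p$ with probability $h_p$ at each subsequent step. On leaving, it enters the block fed by $p$ with probability $\rho'$, and otherwise disappears. It also disappears if $p$ feeds no block.

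Let $S_U$ be its time of entry into $U$, with $S_U=\infty$ if it never enters. Then $\Pr(S_U<\infty)=w_U$, and

$$
\widehat C_m=\sum_U\mathbb E\big[\mathbf 1[S_U\le m]\,G^{m-S_U}\Omega_UG^{m-S_U}\big]. \tag{10}
$$

To check (10), note that the trace of its right side against $P_p$ is the probability that the particle occupies mode $p$ at time $m$. Applying $\widehat{\mathcal N}$ to it thus gives $\sum_U\Pr(S_U=m+1)\Omega_U$, as the recursion requires.

The total trace injected by $\widehat{\mathcal N}$ is $\sum_{l=1}^L(\rho')^l$. By Lemma 1, the true total is at most $\nu$. Since $G$ is a contraction,

$$
0\le\operatorname{tr}A(C_m-\widehat C_m)\le\nu-\sum_{l=1}^L(\rho')^l\le\frac{2\theta+\rho^{L+1}}{(1-\rho)^2}. \tag{11}
$$

**Evaluating the curve.** Since $A\Delta=0$, we have $F(m)=\operatorname{tr}(AC_m)$. Also $\operatorname{tr}(AG^\tau\Omega_UG^\tau)=|\Pi_{|U|}G_U^\tau v|^2$.

If $j_U(p)=0$, then (7) and $a_0^{|U|}=0$ show that block $U$ contributes at most $4w_U/b$ to $\operatorname{tr}(A\widehat C_{m_p})$.

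Suppose instead that $j_U(p)\ge1$. Before entering $U$, the particle visits distinct modes, all smaller than $p$. Given the sequence of modes visited, its waiting times are geometric with means $1/h_{p'}\le1/(\gamma\lambda_{p'})$. Therefore

$$
\mathbb E[S_U\mid S_U<\infty]\le\sum_{p'<p}\frac1{\gamma\lambda_{p'}}\le\frac1{\gamma\lambda_p}\le\frac{m_p}b .
$$

By Markov's inequality, $S_U>m_p/2$ has conditional probability at most $2/b$. Outside this event, (7) applies with $\tau=m_p-S_U$. The contribution of block $U$ therefore differs from $w_Ua^{|U|}_{j_U(p)}$ by at most $6w_U/b$.

Sum over blocks, use $\sum_Uw_U\le1/(1-\rho)$, and add (11). ∎

## 4. Results

Throughout this section $\ell=\ln(1/\delta)$ and $\delta\to0$, with $\rho$ and $\beta$ fixed.

In all our examples, $\Sigma_1=A$ is a projection and $A\Delta=0$. They can be realized with identical teachers. Take any $u$ in the range of $A$, and set $B_1=B_2=\Delta+u$ and $J_0=u$. This $J_0$ is the limit of learning task 1 from zero weights. Since $F(m)\to0$, every peak exceeds the final error and is an overshoot in the sense of Ref. [4].

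### 4.1 Gaussian inputs

**Theorem 1.** *Fix $0<\rho<1$. Over all $\rho$-stable models with Gaussian task 2 inputs, in any dimension,*

$$
\sup K(\delta)=(1+o(1))\frac{\ln(1/\delta)}{2\pi\delta}.
$$

*The lower bound is attained with identical teachers, in dimension $O(\delta^{-1}\ln(1/\delta))$, for all sufficiently small learning rates.*

*Proof.* If $K(\delta)\ge k$, Proposition 4(b) gives $k\delta\le(2\pi)^{-1}\ln k+O(1)$. This forces $k=O(\ell/\delta)$, and hence $\ln k\le(1+o(1))\ell$. Substituting back proves the upper bound.

For the lower bound, fix $0<\alpha<1/2$ and take

$$
n=2\Big\lceil\frac{(1-\alpha)\ell}{2\pi\delta}\Big\rceil,\quad A=\Pi_n,\quad\Delta=v,\quad H=\operatorname{diag}(b^{-2p})_{p=1}^n,\quad b=\delta^{-2}.
$$

For every sufficiently small $\gamma$, the model is $\min\{\rho,\delta^2\}$-stable. Lemma 1 bounds the noise term in (3) by $O(\delta^2)$ in trace. By (7), $F(m_p)=a_p^n+O(\delta^2)$ uniformly in $p$.

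For odd $j\in[\alpha n,(1-\alpha)n]$, Lemma 5 gives a peak of depth at least

$$
\frac{\ln n-O_\alpha(1)}{\pi n}-O(\delta^2)=(1+o(1))\frac\delta{1-\alpha}
$$

at the times $m_{j-2}<m_{j-1}<m_j$. There are $(1-2\alpha)n/2-O(1)$ such triples, and their intervals have disjoint interiors. Letting $\alpha\to0$ completes the proof. ∎

### 4.2 Non-Gaussian inputs

**Theorem 2.** *Fix $0<\rho<1$ and $0<\beta\le\infty$. Over all $\rho$-stable models of dimension $N\le\exp(\delta^{-\beta})$, with no restriction on $N$ if $\beta=\infty$,*

$$
\sup K(\delta)=(1+o(1))\left(1+\min\{\beta,1\}\frac\rho{1-\rho}\right)\frac{\ln(1/\delta)}{2\pi\delta}.
$$

*The lower bound is attained with identical teachers, task 2 inputs of unit norm, and $\gamma=2\rho$.*

*Proof.* Suppose $K(\delta)\ge k$. As before, Proposition 4(a) first gives $\ln k\le(1+o(1))\ell$. For finite $\beta$ we also have $\ln\chi(N^8)\le(\beta+o(1))\ell$. Substituting both bounds in Proposition 4(a) yields

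$$
k\delta\le\frac{\ell}{2\pi}\big(1+\nu\min\{\beta,1\}+o(1)\big).
$$

For the lower bound, fix $0<\alpha<1/2$, $0<\beta'<\min\{\beta,1\}$ and a positive integer $L_0$. Apply Proposition 6 with

$$
\theta=\delta^2,\qquad b=\delta^{-2},\qquad L=\Big\lceil\frac{2\ell}{\ln(1/\rho)}\Big\rceil,\qquad T=\lceil\delta^{\beta'-1}\rceil,
$$

$$
n_0=2\Big\lceil\frac{(1-\alpha)\ell}{2\pi T\delta}\Big\rceil,\qquad n_l=2\Big\lceil\frac{(1-\alpha)\beta'\rho^l\ell}{2\pi T\delta}\Big\rceil\quad(1\le l\le L).
$$

The error in Proposition 6 is then $O(\delta^2)$.

We first check the dimension. A round contains $M=O(\delta^{-\beta'}\ell)$ modes. Each block and the modes that feed it lie in the same round. By (8), the multiplicity grows by a factor of at most $2\theta^{-2}Mb^{2M}$ from one level to the next. Consequently,

$$
\ln N\le\ln(TM)+L\ln(2\theta^{-2}Mb^{2M})=O(\delta^{-\beta'}\ell^3),
$$

and the dimension constraint holds for small $\delta$.

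We count peaks in the root block and in the blocks $U_{t,l}$ with $l\le L_0$. The root has $\ln|U_0|\sim\ell$. The other blocks have $\ln|U_{t,l}|\sim\beta'\ell$ and $w_{U_{t,l}}\sim\rho^l/T$. In every case, the choice of sizes gives

$$
\frac{w_U\ln|U|}{\pi|U|}\sim\frac\delta{1-\alpha}.
$$

Take an odd $j\in[\alpha|U|,(1-\alpha)|U|]$ for which the $(j-1)$-st and $j$-th modes of $U$ are consecutive indices $p-1$ and $p$. Consecutiveness fails only in the root block, and there for at most $T$ values of $j$.

Across the times $m_{p-2},m_{p-1},m_p$, only the term of block $U$ changes in the sum of Proposition 6. By Lemma 5, these times form an overshoot of depth $\delta$ when $\delta$ is small. Different choices of $(U,j)$ use disjoint pairs of modes, so their time intervals have disjoint interiors. Therefore

$$
K(\delta)\ge\frac{1-2\alpha}2\,T\sum_{l=0}^{L_0}n_l-O(T)\ge(1-2\alpha)(1-\alpha)(1-o(1))\Big(1+\beta'\sum_{l=1}^{L_0}\rho^l\Big)\frac\ell{2\pi\delta},
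$$

where we used $T=o(\ell/\delta)$. Finally, let $\alpha\to0$, $L_0\to\infty$ and $\beta'\to\min\{\beta,1\}$. ∎

## 5. Discussion

### 5.1 Effect of the learning rate

The covariances in Ref. [4] commute. For any commuting pair, Proposition 4(c) shows that all recovery is caused by noise. No overshoot of depth $\delta$ remains once $\rho/(1-\rho)<\delta$.

This remedy fails for general covariances, since the examples of Theorem 1 persist at arbitrarily small learning rates. By Theorems 1 and 2, lowering the learning rate divides the leading-order worst-case count by at most $1/(1-\rho)$. For Gaussian inputs it leaves that count unchanged.

### 5.2 Gaussian and non-Gaussian inputs with the same covariance

Replace the inputs in an example of Theorem 2 by Gaussian inputs with the same covariance. Keep the teachers and the learning rate fixed. The mean trajectory of the student does not change. The stability parameter becomes $\rho(1+2\|H\|)\le\rho(1+4\delta^2)$, so Theorem 1 applies for small $\delta$. The Gaussian model thus has at most $(1+o(1))\ell/(2\pi\delta)$ overshoots, while for $\beta\ge1$ the original has $1/(1-\rho)$ times that number.

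This confirms, in a worst-case sense, the suggestion of Ref. [4] that non-Gaussian inputs can strengthen overshoot. The cause here is the direction of the noise. It does not come from faster learning of the mean weight. We make no claim about the hidden manifold model considered in that reference.

### 5.3 Dimension and condition number

The extra factor requires very large dimension. If $N$ is polynomial in $1/\delta$, Theorem 2 shows that no $\rho$-stable input distribution exceeds the Gaussian worst case at leading order.

Our examples also have very large condition numbers, and some such growth is necessary. Suppose the nonzero eigenvalues of $H$ have ratios at most $\kappa$. Applying Lemma 3 to every term of (3) gives

$$
\delta K(\delta)\le\frac{\Lambda(\chi(\kappa))+7}{1-\rho}+2=O_\rho(\ln\ln\kappa)\qquad(\kappa\to\infty).
$$

A count of order $\delta^{-1}\ln(1/\delta)$ therefore requires $\kappa\ge\exp(\delta^{-a})$ for some $a>0$.

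The theorems describe the limits of the linear model, and we do not expect typical data to attain them. They concern the expected error with noiseless labels. Single training runs, label noise and nonlinear students are not treated here.

## 6. Conclusions

We determined how many times the expected old-task error of a linear student can rise and fall during stable on-line learning of one new task with noiseless labels. For Gaussian inputs, the worst-case number of overshoots of normalized depth $\delta$ is asymptotic to $(2\pi\delta)^{-1}\ln(1/\delta)$. For general inputs in dimension at most $\exp(\delta^{-\beta})$, gradient noise multiplies this by exactly $1+\min\{\beta,1\}\rho/(1-\rho)$. Both bounds are attained with identical teachers and zero final forgetting. Teacher similarity and the final error therefore do not control how often a task is lost during training.

## References

1. M. McCloskey and N. J. Cohen, Psychology of Learning and Motivation **24**, 109 (1989).
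2. M. De Lange, G. M. van de Ven, and T. Tuytelaars, "Continual evaluation for lifelong learning: Identifying the stability gap," ICLR (2023).
3. V. Palit, F. Draye, N. Zucchet, Z. Jin, and B. Schölkopf, "When forgetting is not catastrophic: On the mechanics of spurious forgetting," arXiv:2610.08718.
4. H. Asanuma, S. Takagi, Y. Nagano, Y. Yoshida, Y. Igarashi, and M. Okada, "Statistical mechanical analysis of catastrophic forgetting in continual learning with teacher and student networks," arXiv:2105.07385.
5. S. Lee, S. Goldt, and A. Saxe, "Continual learning in the teacher-student setup: Impact of task similarity," arXiv:2107.04384.
6. I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" COLT (2022), arXiv:2205.09588.
7. A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette, and C. Pehlevan, "Two-point deterministic equivalence for stochastic gradient dynamics in linear models," arXiv:2502.05074.
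8. C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.
9. A. Défossez and F. Bach, "Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions," AISTATS (2015).
10. P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Parallelizing stochastic gradient descent for least squares regression," J. Mach. Learn. Res. **18** (2018).
11. S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," Studia Math. **34**, 43 (1970).
12. R. Mathias, "The Hadamard operator norm of a circulant and applications," SIAM J. Matrix Anal. Appl. **14**, 1152 (1993).
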